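\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Query Complexity of Personalized PageRank\\ to a Typical Target Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a sparse directed graph with teleport probability $\alpha$, the algorithm of Lofgren and Goel finds all personalized PageRanks to a random target, with additive error $\epsilon$, using $O(1/(\alpha\epsilon))$ adjacency-list queries on average. We ask how far this can be improved if a $\delta$ fraction of the targets are allowed to be slow.

Let $B=1/(\epsilon\delta)$. For graphs of out-degree at most two, we show that the number of queries needed is $\min\{B^{3/2}/\sqrt{\alpha},\,B/\alpha\}$, up to factors polylogarithmic in $1/\alpha$. This holds when $\alpha$ and $\epsilon$ are below an absolute constant, $\delta\le 1/2$, $\epsilon\ge 2^{-1/(4\alpha)}$, and $B$ exceeds a large constant times $\log^3(1/\alpha)$. In this range, if $\alpha\le\epsilon$, the median target costs about $\epsilon^{-3/2}\alpha^{-1/2}$ queries. On the same graphs the median also has a bound independent of $\alpha$, but every such bound is $2^{\Omega(\epsilon^{-1/3})}$. The lower bounds apply to randomized algorithms that follow edges in both directions. The upper bounds count queries, not running time.
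\end{abstract}

\section{Note on Related Work}
Our starting point is the average-case theorem of Lofgren and Goel \cite{LG}, whose algorithm is close to that of Andersen et al.\ \cite{ABC}. The nearest lower bounds are due to Wang et al.\ \cite{WWWY} and Bertram et al.\ \cite{BJTWY}. They treat $\alpha$ as a constant and measure the worst or the mean cost over targets. We let $\alpha$ vary and determine the quantiles of the cost.

\section{Introduction}
The personalized PageRank $\pi(u,v)$ is the probability that a random walk from $u$, which halts with probability $\alpha$ before each move, halts at $v$. In the single-target problem we are given $v$ and must estimate $\pi(u,v)$ to within $\epsilon$ for every $u$. Some targets require reading the whole graph. Lofgren and Goel therefore averaged over targets, and proved that their priority queue algorithm makes $O(d/(\alpha\epsilon))$ queries on a graph of average degree $d$.

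A mean may say little about most targets. In the experiments of \cite{LG}, the step counts range over orders of magnitude and usually fall far below the bound. So we ask what can be guaranteed for all but a $\delta$ fraction of the targets, while still requiring a correct answer for every target. Throughout, we write
\[ B=\frac{1}{\epsilon\delta},\qquad \lambda=\log_2\frac1\alpha . \]
On sparse graphs, Markov's inequality turns the mean bound into a guarantee of $O(B/\alpha)$ queries. For the priority queue algorithm the factor $1/\alpha$ is real: on a long directed cycle it is paid at every target. On undirected graphs this factor can be avoided entirely, as we recall in section \ref{sec:related}. We find that directed graphs behave in a third way.

Our results are as follows. All but the third concern unweighted graphs of out-degree at most two.
\begin{itemize}
\item In sections \ref{sec:graph} and \ref{sec:lower} we prove that every algorithm needs
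\[ \Omega\left(\lambda^{-6}\min\left\{\frac{B^{3/2}}{\sqrt\alpha},\frac{B}{\alpha}\right\}\right) \]
queries on more than a $\delta$ fraction of the targets of some graph. We assume that $\alpha$ and $\epsilon$ are small, $\delta\le1/2$, $\epsilon\ge2^{-1/(4\alpha)}$, and $B\ge C\lambda^3$ for a large constant $C$. The main ingredient is a graph containing paths of length $j$ that take $\Omega(2^j)$ queries to follow, although it has only polynomially many nodes per path.

\item In section \ref{sec:alg} we match this bound up to a power of $\lambda$, using $O(\lambda^2B^{3/2}/\sqrt\alpha)$ queries. Thus for small $\alpha$ and $\alpha\le\epsilon\le 1/(C\lambda^3)$, the optimal median cost is $\epsilon^{-3/2}\alpha^{-1/2}$ and the optimal mean cost is $1/(\alpha\epsilon)$, both up to powers of $\lambda$.

\item In section \ref{sec:degrees} we extend the algorithm to unweighted graphs of arbitrary degrees, with $dB$ in place of $B$ and further logarithmic factors. We do not show that the dependence on $d$ is optimal.

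\item In the appendix we show that $2^{O(B)}$ queries suffice for every $\alpha$. For small $\epsilon$ and $\delta\le1/2$, no bound independent of $\alpha$ is better than $2^{\Omega(B^{1/3})}$.
\end{itemize}
The lower bounds also hold for running time. The upper bounds do not charge for computation on edges that have already been read, and we claim no speedup in time.

\section{Related Work}\label{sec:related}
For constant $\alpha$ the problem is well understood. Wang et al.\ \cite{WWWY} prove worst-case optimality of backward propagation for finding the main contributors to a target. Bertram et al.\ \cite{BJTWY} give tight mean bounds, for constant relative error above a threshold, in several query models. One of these is the sorted-list model of \cite{RBS}.

The dependence on $\alpha$ has mostly been studied on undirected graphs. There, local push \cite{ACL} estimates each $\pi(v,u)$ to within $\eta\deg(u)$ using $O(1/\eta)$ queries, whatever $\alpha$ is; see Cui, Wei and Yang \cite{CWY}. By reversibility, our problem then takes $O(\deg(v)/\epsilon)$ queries. The same paper proves single-pair lower bounds that involve $\alpha$, but they are necessarily capped by a bound of this form. Andoni, Krauthgamer and Pogrow \cite{AKP} prove lower bounds in the condition number for linear systems with a general right-hand side. We know of no earlier lower bound for the median target that is superpolynomial in $1/\epsilon$.

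Several of our tools are borrowed. Random graphs that look like trees with hidden node types are a standard source of query lower bounds \cite{BRR,ABGS}. Our coupling is in the spirit of disagreement percolation \cite{BM}. Rewiring edges that the algorithm is unlikely to see is the method of \cite{Inst}. Our algorithm keeps an active set on which propagation has converged, as in \cite{CWY}, and samples the remaining priorities by forward walks, as in \cite{LBG}. The stopping argument in Lemma \ref{lem:sound} is of Khas'minskii's type \cite{Kh}. The appendix discards nodes with long return times, as do Lee, Ozdaglar and Shah \cite{LOS}.

\section{Preliminaries}
Graphs are directed and may have self-loops, and every node has an out-edge. A graph is \emph{binary} if it is unweighted and its out-degrees are at most two. The nodes are named $1,\dots,n$, and $n$ is known. A \emph{query} names any node and asks for its in-degree, its out-degree, or one entry of either adjacency list. The \emph{ancestors} of a node are the nodes that can reach it, itself included.

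An algorithm is \emph{correct} if, for every binary graph and every target $v$, with probability at least $0.9$ it returns a vector $s$ with $\max_u|s(u)-\pi(u,v)|<\epsilon$. A target is \emph{$q$-fast} if the algorithm makes at most $q$ queries on it with probability at least $0.9$. Define
\[ Q(\alpha,\epsilon,\delta) \]
as the least $q$ for which some correct algorithm makes all but at most $\delta n$ targets of every binary graph $q$-fast. We take $\alpha,\epsilon,\delta\in(0,1/2]$, and the algorithm may depend on all three.

We use one earlier result \cite[Theorems 1 and 2]{LG}. The priority queue algorithm is deterministic, returns $s$ with $\pi(u,v)-\epsilon<s(u)\le\pi(u,v)$ for all $u$, and makes $O(d/(\alpha\epsilon))$ queries on average over $v$. This also holds for weighted graphs. Markov's inequality gives
\begin{equation}\label{eq:markov}
Q(\alpha,\epsilon,\delta)=O(B/\alpha).
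\end{equation}

\section{A Graph with Hidden Paths}\label{sec:graph}
Our targets lie in small traps. A node that feeds many traps equally has small PageRank to each of them. To confirm this, an algorithm could find one of the rival traps, or it could check that walks from the node do not quickly come back for another attempt. We make both checks expensive.

In this section and the next we assume, for a sufficiently large absolute constant $C$, that
\begin{equation}\label{eq:range}
\alpha,\epsilon\le\frac1C,\qquad \delta\le\frac12,\qquad \log_2\frac1\epsilon\le\frac1{4\alpha},\qquad B\ge C\lambda^3 .
\end{equation}

\subsection{The Construction}
Let $g=\lfloor B/(1000\lambda^2)\rfloor$. Let $b$ be the largest power of two not exceeding $\min\{g,1/(96\lambda\alpha)\}$. Let $j$ be the largest integer with $24\lambda b4^j\le1/\alpha$, and put $K=2^h=b2^j$. Then
\begin{equation}\label{eq:params}
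1\le j\le h,\qquad j+h\le\lambda,\qquad g\ge40(j+1),\qquad K^2>\frac{b}{96\lambda\alpha}.
\end{equation}
Let $U$ be a large multiple of $gK$. The random graph $G$ has four parts.

\paragraph{Layers.} There are layers of heights $0,\dots,j+h$, and each of their nodes has a \emph{type}, which queries do not reveal. Layer $i\le j$ has $(j-i+1)U$ nodes of type $0$, $2U$ nodes of type $1$, and $U$ nodes of type $2^k$ for each $1\le k\le i$. The higher layers have the same counts as layer $j$.

A node of positive height has two children in the layer below. Above height $j$, both children have the type of their parent. At heights $1,\dots,j$ the types of the children are
\[ 0\to(0,0),\qquad 1\to(1,0),\qquad a\to(a/2,a/2)\quad(a\ge2). \]
Each node below the top layer has two slots for in-edges. For each layer and type, we match the arriving edges to the slots uniformly at random. The counts agree: for $1\le i\le j$, layer $i-1$ receives $2(j-i+2)U$ edges at type $0$, $4U$ edges at type $1$, and $2U$ edges at each larger type.

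\paragraph{Stems.} Partition the bottom nodes of each type at random into groups of $g$. All members of a group point to the first node of a new path of $b$ nodes. We call this path a \emph{stem} and give it the type of the group.

\paragraph{Tails.} Partition the stems of type $0$ at random into groups of $K$. The last nodes of the stems in a group point to the first node of a new path of $K$ nodes, a \emph{tail}, which ends in a self-loop.

\paragraph{Traps.} Let $\ell=\lfloor\min\{1/(4\alpha),1/(8\epsilon)\}\rfloor$, and let $t$ be the largest integer with $2^t\ell\le1/(8\epsilon)$. Each stem of type $1$ leads to the root of its own \emph{trap}. A trap is a complete binary out-tree of depth $t$, each leaf of which lies on its own directed cycle of $\ell$ nodes.

\medskip
All adjacency lists are in uniformly random order. If the two out-edges of a node coincide we merge them, which does not change the walk. Thus $G$ is binary.

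\begin{lem}\label{lem:targets}
If $v$ is a cycle node in a trap with root $\rho$, then $\pi(\rho,v)\ge4\epsilon$. At least a $\delta/0.6$ fraction of the nodes of $G$ are cycle nodes.
\end{lem}
\begin{proof}
Since $t+\ell\le1/(2\alpha)$, we have
\[ \pi(\rho,v)\ge 2^{-t}\,\frac{\alpha(1-\alpha)^{t+\ell}}{1-(1-\alpha)^\ell}\ge\frac{1}{2\cdot2^t\ell}\ge4\epsilon . \]
A trap has $c=2^t\ell\ge1/(16\epsilon)$ cycle nodes and at most $c/10$ other nodes. There are $2U/g$ traps and at most $(j+h+3)(j+3)U$ nodes outside them. That is at most $\lambda^2g\le0.016c/\delta$ outside nodes per trap. Finally, $\delta(1.1+0.016/\delta)\le0.6$.
\end{proof}

\subsection{The View from a Target}
A \emph{probe} returns both adjacency lists of a node. An \emph{explorer} is a randomized procedure that probes only $v$ and neighbors of nodes it has already probed. It recognizes a node that it meets twice, but does not see names or types.

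To an explorer, $G$ looks like the following random object $T$, which is a tree apart from the trap cycles and self-loops. Start with the trap of $v$, its stem, and the $g$ bottom nodes of type $1$ entering that stem. Complete all missing edges by independent applications of three rules, always creating new nodes and ordering the lists at random.
\begin{itemize}
\item[(D)] At a node of positive height whose children are missing, create both children, with the types given above.
\item[(U)] At a node of height $i$ and type $a$ with an empty slot, create a parent and that parent's other child. If $i\ge j$, their types are $(a,a)$. If $i<j$, their types are
\[
\begin{cases}
(1,1)\text{ with probability }\theta=\frac1{j-i+1}\le\frac12,\text{ and otherwise }(0,0), & a=0,\\
(2,1)\text{ with probability }\frac12,\text{ and otherwise }(1,0), & a=1,\\
(2a,a), & a\ge2.
\end{cases}
\]
\item[(S)] At a bottom node whose stem is missing, create the stem and the other $g-1$ members of the group. For type $1$, attach a trap. For type $0$, attach a tail, together with its other $K-1$ stems and their bottom nodes.
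\end{itemize}

\begin{lem}\label{lem:tree}
Let $v$ be a uniformly random cycle node, and fix an explorer making at most $gK$ probes. For a suitable $U$ polynomial in $B/\alpha$, we can couple $G$ and $T$ so that with probability at least $0.99$ they agree on all nodes reachable from ancestors of $v$ and on everything the explorer sees.
\end{lem}
\begin{proof}
Reveal the random choices in $G$ as they are needed: first for the ancestors of $v$, then for their descendants, then for the probes. The number $X$ of objects revealed is bounded by a polynomial in $B/\alpha$ that does not depend on $U$. Each choice is a draw without replacement from the edge ends or group places of a class of at least $U/(gK)$ nodes, stems or tails. The rules for $T$ make the same draws with replacement and treat each result as new. The two procedures can be coupled to agree until a draw touches an object already revealed. This has probability $O(X^2gK/U)$.
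\end{proof}

We now work in $T$. The $g$ subtrees attached to the stem of $v$ through its in-edges are the \emph{branches}. A branch is \emph{live} if its root, a bottom node, has an ancestor of type $1$ at height $j$.

By rule (U), the ancestors of type $1$ up to height $j$ form a branching process with $\mathrm{Bin}(2,1/2)$ offspring. Its survival probabilities satisfy $\phi_0=1$ and $\phi_{i+1}=\phi_i-\phi_i^2/4$, so $\phi_i\ge1/(i+1)$ by induction. The branches are independent. By \eqref{eq:params} and the Chernoff bound,
\begin{equation}\label{eq:live}
\Pr\left[\text{fewer than }\tfrac{g}{2(j+1)}\text{ branches are live}\right]\le e^{-5}<0.01 .
\end{equation}

If there is a live branch, choose one uniformly at random, without telling the explorer. Let $x$ be the first, in list order, of the ancestors of its root that have type $1$ and height $j$. A \emph{candidate} is a stem, other than the stem of $v$, that is reachable from an ancestor of $x$. All candidates lie in the chosen branch. Put
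\[ r=\frac{K}{100(h+3)}, \]
and let $W$ consist of the first $\lfloor r\rfloor$ nodes probed in the chosen branch, or all of them if there are fewer.

\subsection{Rival Traps Are Hard to Find}
An explorer may find other traps by alternating forward and backward steps. The next lemma shows that it rarely finds one that competes with $v$.

\begin{lem}\label{lem:hide}
The probability that $W$ contains the last node of a candidate of type $1$ is at most $r/K$.
\end{lem}
\begin{proof}
Let $Z$ be the set of nodes of height $j$, other than $x$, that are reachable from ancestors of $x$. They all have type $1$. The only stem of type $1$ reachable from $x$ is that of $v$, so each candidate of type $1$ is reachable from a node of $Z$.

For $y\in Z$, let $T_y$ be the part of $T$ lying beyond the two out-edges of $y$. Condition on $x$ and on everything outside these disjoint subtrees. They are then independent, and each is grown from a node of type $1$. Call this \emph{world 1}. In \emph{world 0}, we instead grow each $T_y$ as though $y$ had type $0$.

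\emph{The coupling.} Sample world 0. Independently, give each of its nodes of positive height a fair coin that selects one of its two out-edges. We build world 1 rule by rule on the same nodes, keeping every type at least as large as in world 0.

At a node whose types are equal, copy the outcome of world 0. At a node whose types differ, rules (D) and (U) have a deterministic outcome in world 1 that dominates the outcome in world 0, except in two cases. In both, the node has type $0$ in world 0 and type $1$ in world 1.
\begin{itemize}
\item In rule (D) at height at most $j$, give type $1$ to the child selected by the coin.
\item In rule (U) at height less than $j$, answer the outcome $(1,1)$ with $(2,1)$. Answer $(0,0)$ with $(2,1)$ with probability $(1/2-\theta)/(1-\theta)$, and otherwise with $(1,0)$.
\end{itemize}
If rule (S) is applied at a node whose types differ, call the stem \emph{split}. Continue the coupling from the other members of its group, and generate what follows its last node separately in the two worlds. World 1 now has the correct law, and the coins are independent of world 0.

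\emph{Which stems can split.} Consider the tree path from $y$ to a stem of $T_y$. For $i=j,\dots,1$, let $z_i$ be the node from which this path first descends to height $i-1$. Either $z_i=y$ or the path enters $z_i$ from above, so the children of $z_i$ are created by rule (D). Call the stem \emph{marked} if the coin of every $z_i$ selects the edge on the path. Given world 0, each stem of $T_y$ is marked with probability $2^{-j}$.

We claim that every split stem is marked. First, each $z_i$ has type at most $1$ in both worlds. Indeed, the first node of height $i$ on the path is $y$ or a child of $z_{i+1}$, so inductively it has type at most $1$. From there to $z_i$ the path stays at heights $k\ge i$. Within layers $0,\dots,j$, a step up takes type $a$ to at most $\max\{1,2a\}$, and a step down takes it to at most $\max\{1,a/2\}$. Higher steps preserve types. So the type at height $k$ stays at most $2^{\min\{k,j\}-i}$, which is $1$ at $z_i$.

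If the stem is split, then $z_i$ and the next node on the path must each have different types in the two worlds, since otherwise everything beyond them is copied. Hence $z_i$ has types $0$ and $1$, and its coin selects the next node. This proves the claim.

\emph{The explorer.} Run it with the same random bits in both worlds. The runs agree up to and including the first probe at the last node of a split stem. A candidate of type $1$ in world 1 is split, because a node of type $0$ reaches only stems of type $0$.

So if the event of the lemma occurs in world 1, then in world 0 the set $W$ contains the last node of a split stem. The explorer enters such a stem at its first node, so $W$ contains all $b$ nodes of a marked stem. In world 0, the set $W$ is independent of the coins and contains at most $r/b$ whole stems. The probability is therefore at most $(r/b)2^{-j}=r/K$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
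We now send the walks that miss $v$ back to their starting point. Likely walks are sent back early, and unlikely walks late. This keeps the mean length of an attempt logarithmic, while making each altered edge hard to reach.

\begin{thm}\label{thm:lower}
Under assumption \eqref{eq:range},
\[ Q(\alpha,\epsilon,\delta)=\Omega\left(\lambda^{-6}\min\left\{\frac{B^{3/2}}{\sqrt\alpha},\frac B\alpha\right\}\right). \]
The hard graphs have size polynomial in $B/\alpha$, and the bound holds even if a whole probe counts as one query.
\end{thm}
\begin{proof}
Let $q=\lfloor rg/(200(j+1))\rfloor$. Then $q=\Omega(gK/\lambda^2)$, which by \eqref{eq:params} is at least the stated order. Fix a correct algorithm. Give it the disjoint union of $101q+1$ independent copies of $G$, with uniformly random names and a uniformly random cycle node $v$ as target. We consider its first $q$ probes.

A probe at a name not yet seen lands in the copy containing $v$ with probability at most $1/(100q)$, since at least $100q$ other copies are untouched. Hence, except with probability $0.01$, the algorithm can be simulated by an explorer that invents the names and the other copies. By Lemma \ref{lem:tree}, except with a further probability $0.01$, we may work in $T$.

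\emph{A second graph.} Put $w_0=x$. For $i=1,\dots,h$, let $w_i$ be a uniformly random parent of $w_{i-1}$, and put $u=w_h$. These choices are independent of the run.

Since $T$ is a tree, for each candidate there is a unique lowest ancestor of $x$ that reaches it. If this ancestor has height $j+i$, we say that the candidate has \emph{rank} $i$. The candidate is reachable from $u$ exactly when this ancestor is $w_i$, which has probability $2^{-i}$.

The \emph{route} of a candidate is its stem, followed by its tail if it has type $0$. Routes of different candidates are disjoint, again because $T$ is a tree. The \emph{exit} of a candidate of rank $i$ is node number $2^{h-i}$ of its route, or the last node if the route is shorter. The second case arises only for type $1$.

Form $G'$ by redirecting to $u$ the out-edge of the exit of every candidate reachable from $u$. This is a binary graph with the same nodes. It is defined from the ancestors of $v$ and their descendants, independently of the algorithm's random bits. (If that part of $G$ does not have the tree form, or no branch is live, put $G'=G$.)

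\emph{The two graphs need different answers.} Let $\rho$ be the root of the trap of $v$. In $G$ there is only one path from $u$ to $\rho$, so
\[ \pi_G(u,v)\le2^{-h-j}\pi(\rho,v)\le\tfrac14\pi(\rho,v). \]
In $G'$, a walk from $u$ that never halts makes independent attempts. Each attempt ends by returning to $u$ or, with probability $2^{-h-j}$, by entering the stem of $v$. It enters a candidate of rank $i$ only if it visits $w_i$, which has probability $2^{i-h}$. So its expected length is at most
\[ h+j+1+\sum_{i=0}^h2^{i-h}2^{h-i}\le5h . \]
By Wald's identity, the number $N$ of moves needed to reach $\rho$ satisfies
\[ \E N\le5h2^{h+j}+b\le6\lambda b4^j\le\frac1{4\alpha}. \]
Therefore $\pi_{G'}(u,v)=\E[(1-\alpha)^N]\,\pi(\rho,v)\ge\frac34\pi(\rho,v)$. By Lemma \ref{lem:targets} the two values differ by at least $2\epsilon$, so no output is valid for both graphs.

\emph{The two graphs look alike.} The only lists that change belong to $u$, to the redirected exits, and to their former successors. An explorer probes such a successor only after probing the exit. So the runs on $G$ and $G'$ agree unless the run on $G$ probes $u$ or a redirected exit.

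By \eqref{eq:live} and Markov's inequality, the chosen branch exists and receives at most $r$ probes, except with probability $0.02$. In that case all these probes are in $W$. There are three ways for $W$ to contain $u$ or a redirected exit.
\begin{itemize}
\item It contains $u$. Since $u$ is uniform among $K$ nodes, this has probability at most $r/K$.
\item For some $i$, it contains the first $2^{h-i}$ nodes of the route of a candidate of rank $i$ that is reachable from $u$. It contains such an initial segment for at most $r/2^{h-i}$ candidates of rank $i$, and each is reachable from $u$ with probability $2^{-i}$. Summing over $i$ gives at most $(h+1)r/K$.
\item It contains the last node of a candidate of type $1$. By Lemma \ref{lem:hide}, this has probability at most $r/K$.
\end{itemize}
These add up to $(h+3)r/K=0.01$. In total, the first $q$ probes distinguish the graphs with probability at most $0.05$.

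The algorithm errs with probability at most $0.1$ on each graph. So on $G$ it stops within $q$ probes with probability at most $0.25$. Now suppose that in every graph all but $\delta n$ targets were $q$-fast. By Lemma \ref{lem:targets}, at least $0.4$ of the cycle nodes would be $q$-fast, and this probability would be at least $0.36$. Hence $Q>q$.
\end{proof}

\paragraph{Comparison with the Mean.} Take $\delta=\min\{1/2,\alpha/\epsilon\}$, so that $B\ge1/\alpha$. The slow targets alone then contribute $\delta q/10=\Omega(\lambda^{-6}/(\alpha\epsilon))$ to the mean. So for binary graphs with small $\alpha,\epsilon$ and $\epsilon\ge2^{-1/(4\alpha)}$, the mean bound of \cite{LG} is optimal up to a power of $\lambda$. When $\alpha\ll\epsilon$, the next section shows that most targets are much cheaper than this mean.

\section{The Boundary Testing Algorithm}\label{sec:alg}
Here out-degrees are at most two, but we allow arbitrary transition probabilities $P(u,z)$, returned together with the edges. Answers to queries are cached.

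For a set $S\ni v$, let $\partial S$ be the set of nodes outside $S$ with an edge into $S$, and let $\bar S=S\cup\partial S$. Define the score $s(u)$ as the probability that a walk from $u$ halts at $v$ without ever being outside $S$. Define the priority by $p(u)=(1-\alpha)(Ps)(u)$ for $u\notin S$, and $p(u)=0$ for $u\in S$. Both vectors are determined by the in-edges of the nodes of $S$, and $p$ is supported on $\partial S$. Conditioning on the first step shows that the error $e=\pi(\cdot,v)-s\ge0$ satisfies
\begin{equation}\label{eq:error}
e=p+(1-\alpha)Pe .
\end{equation}
Thus $e(w)$ is the expected total priority met by a walk from $w$. Simulating a whole walk may take $1/\alpha$ queries, so we use many short walks. Put
\[ R=\lceil1000B\rceil,\qquad L=\lfloor\sqrt{B/\alpha}\rfloor,\qquad k=\lceil32\ln(100R^2)\rceil . \]

A \emph{round} from $w$ consists of a walk $X_0=w,X_1,\dots,X_\zeta$, which halts at time $\zeta$, and a \emph{switching time} $\tau$. Whenever the walk moves to a node it has not yet visited, it switches with probability $1/R$. We let $\tau\ge1$ be the time of the first switch, or $\infty$ if there is none. The round \emph{collects} $\sum_{t<\tau,\,t\le\zeta}p(X_t)$. It is \emph{final} if either
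\begin{itemize}
\item $\zeta<\tau$, or
\item $\tau\le\zeta<\tau+L$ and none of $X_\tau,\dots,X_\zeta$ lies in $\bar S$.
\end{itemize}
To simulate a round we draw $\zeta$ first. We follow the walk past time $\tau$ only if $\zeta<\tau+L$, and then only until it halts or meets $\bar S$.

A \emph{trial} repeats independent rounds up to and including the first final one. Let $Y$ be the total it collects. Algorithm \ref{alg} adds a boundary node to $S$ when $Y$ is often large.

\begin{algorithm}[ht]
\caption{Boundary testing for a target $v$.}\label{alg}
\begin{algorithmic}
\State $S=\{v\}$
\Loop
\State Read the in-edges of the nodes of $S$, and compute $s$ and $p$.
\State If $|\bar S|>R$, return the result of the priority queue algorithm.
\State Give each new node of $\partial S$ its own random tape, fixing all rounds of $k$ trials.
\State Test each $w\in\partial S$ by replaying its trials with the current $S$ and $p$.
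\State Say that $w$ \emph{fails} if $Y>\epsilon/5$ in at least $3k/8$ of its trials.
\State If no node fails, return $s$. Otherwise add the earliest discovered failing node to $S$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}\label{sec:error}
Write $f_S(w)=\Pr[Y>\epsilon/5]$ for a trial from $w$. Everything in this subsection holds for any integer $L\ge0$.

\begin{lem}\label{lem:sound}
If $f_S(w)\le1/2$ for all $w\in\partial S$, then $e(u)<\epsilon$ for all $u$.
\end{lem}
\begin{proof}
A trial from $w$ always collects $p(w)$, so the hypothesis gives $p\le\epsilon/5$ everywhere. Let $M=e(w)$ be the maximum error, and suppose $M>0$. By \eqref{eq:error}, $p(w)\ge\alpha M$, so $w\in\partial S$.

Regard a round as abandoned when its walk arrives at a time $t\ge\tau$ with $X_t\in\bar S$ or $t=\tau+L$. This happens exactly in the rounds that are not final, and $p$ vanishes at the positions from time $\tau$ until just before the abandonment. A trial is therefore a single halting walk that collects $p$ at each step and is sent back to $w$ at certain stopping times.

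Consider the amount collected so far plus $e$ at the current position, with the second term zero after halting. By \eqref{eq:error}, a step preserves its expectation. A return to $w$ cannot decrease it. Stop this submartingale when the walk halts or the amount collected exceeds $\epsilon/5$. That amount is then at most $2\epsilon/5$. Optional stopping gives
\[ M\le2\epsilon/5+f_S(w)M, \]
so $M\le4\epsilon/5$.
\end{proof}

Call a run \emph{accurate} if each of its tests fails when $f_S(w)>1/2$ and passes when $f_S(w)<1/4$. By Lemma \ref{lem:sound}, an accurate run returns a valid answer. Since tapes are reused, the next statement needs a short argument.

\begin{lem}\label{lem:accurate}
A run is accurate with probability at least $0.99$.
\end{lem}
\begin{proof}
Number the tapes in the order they are handed out; at most $R$ are used. Let \emph{run $i$} be the execution in which the owner of tape $i$ is never tested and never added. It performs tests at no more than $R$ sets $S$. These sets and the owner are independent of tape $i$. Until the owner is added, the real run passes through the same sets.

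It thus suffices to control at most $R^2$ tests, each at a set independent of its tape. By Hoeffding's inequality, each goes wrong with probability at most $\exp(-k/32)\le1/(100R^2)$.
\end{proof}

\subsection{Query Count for Typical Targets}
We first show that each node can be added for only a few targets. For a round from $w$, let
\[ \kappa(w)=\Pr[\zeta<\tau],\qquad \sigma(w,z)=\Pr[X_\zeta=z\mid\zeta<\tau]. \]
These quantities do not depend on $v$, $S$ or $L$, and $\sum_z\sigma(w,z)=1$. Define
\[ S_v=\{v\}\cup\{w:\sigma(w,v)\ge\epsilon/80\}. \]

\begin{lem}\label{lem:own}
In an accurate run, $S\subseteq S_v$ at all times.
\end{lem}
\begin{proof}
Fix $S$ with $|S|\le R$, and suppose a round from $w$ is at $X_t\notin S$ at a time $t<\tau$. With probability $p(X_t)$ it next enters $S$, stays there, and halts at $v$. It then visits at most $R$ new nodes, so it avoids switching with probability at least $(1-1/R)^R\ge1/4$.

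These events are disjoint for different $t$, and each implies $\zeta<\tau$ and $X_\zeta=v$. So a round collects at most $4\kappa(w)\sigma(w,v)$ in expectation. A trial has at most $1/\kappa(w)$ rounds in expectation, and Wald's identity gives $\E Y\le4\sigma(w,v)$. A node added in an accurate run has $f_S(w)\ge1/4$, hence $\E Y\ge\epsilon/20$, hence $w\in S_v$.
\end{proof}

Call $z$ \emph{near} $v$ if a walk from $z$ that never halts has one of its first $L$ positions in $\bar S_v$ with probability at least $1/2$. Otherwise call $z$ \emph{far}. We will see that there are few near nodes. A visit to a far node, on the other hand, gives the trial a chance to end.

\begin{lem}\label{lem:far}
Assume $B\le1/\alpha$. Fix $w$ and an increasing sequence of subsets of $S_v$ that contain $v$. Replaying one trial from $w$ at all of these sets queries $O(\lambda L)$ distinct far nodes in expectation.
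\end{lem}
\begin{proof}
First fix one set $S$, and let $\mu(S)\in[\alpha,1]$ be the probability that a round is final. Note that $\alpha L\le1$.

Suppose the round first reaches a far node at a time $t<\tau$. With probability at least $\frac12(1-(1-\alpha)^L)\ge\alpha L/4$, it then halts before time $t+L$ without meeting $\bar S_v$. In that case it is final, wherever the switch occurs. So a round reaches a far node before time $\tau$ with probability at most $4\mu(S)/(\alpha L)$. Given that it does, it visits at most $R$ distinct far nodes before time $\tau$, in expectation.

Next suppose that $\zeta<\tau+L$ and the simulation reaches a far node at a time $t\ge\tau$. At the first such time, the rest of the walk avoids $\bar S_v$ with probability at least $1/2$, and then the round is final. So this case has probability at most $2\mu(S)$, and it costs at most $L$ nodes.

In all, the expected number of far nodes queried in a round is at most
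\[ \mu(S)\left(\frac{4R}{\alpha L}+2L\right)=O(\mu(S)L). \]

Enlarging $S$ can only shorten the simulated part of a round and turn final rounds into non-final ones. Divide the sequence into at most $\lambda+1$ blocks, within each of which $\mu$ falls by at most a factor of two. Let $S'$ and $S''$ be the first and last sets of a block. The replays in this block use only the rounds of the trial for $S''$, whose expected number is $1/\mu(S'')$. Each such round queries only nodes that it would query for $S'$. By Wald's identity the block costs $O(L\mu(S')/\mu(S''))=O(L)$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $B\le1/\alpha$, and let the graph have out-degrees at most two. For every target, Algorithm \ref{alg} has error less than $\epsilon$ with probability at least $0.99$. For all but $\delta n$ targets, it makes $O(\lambda^2B^{3/2}/\sqrt\alpha)$ queries with probability at least $0.98$. Consequently, for all values of $B$,
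\[ Q(\alpha,\epsilon,\delta)=O\left(\min\left\{\frac{\lambda^2B^{3/2}}{\sqrt\alpha},\frac B\alpha\right\}\right). \]
\end{thm}
\begin{proof}
Section \ref{sec:error} gives the error bound. Each node belongs to $S_v$ for at most $81/\epsilon$ targets $v$. It has at most two out-neighbors, so it belongs to $\bar S_v$ for at most $243/\epsilon$ targets. Hence
\begin{equation}\label{eq:small}
|\bar S_v|\le R\quad\text{for all but }0.243\,\delta n\text{ targets.}
\end{equation}
Likewise, $L$ positions of a walk meet $\bar S_v$ for at most $243L/\epsilon$ targets, so each node is near at most $486L/\epsilon$ targets. Hence all but $0.486\,\delta n$ targets have at most $RL$ near nodes.

Fix a target with both properties. By Lemma \ref{lem:own}, an accurate run never calls the priority queue algorithm. It spends $O(R)$ queries on the in-edges of $S$, since each node of $\bar S$ supplies at most two of them. It spends $O(RL)$ queries at near nodes.

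For the far nodes, apply Lemma \ref{lem:far} to each trial on tape $i$, using those sets of run $i$ that are contained in $S_v$. These sets are independent of the tape, and they include every set at which an accurate run uses it. Summing over tapes bounds the far queries of an accurate run by a random variable of mean $O(Rk\lambda L)$. With probability at least $0.99$, this variable is at most $100$ times its mean. Since $k=O(\lambda)$, the query bound follows.

The last statement follows by combining this with \eqref{eq:markov}, which is the better bound when $B>1/\alpha$.
\end{proof}

\subsection{Extension to Arbitrary Degrees}\label{sec:degrees}
A node of large out-degree may lie on the boundary for very many targets. We avoid this by splitting it into a tree.

\begin{thm}
Given $d\ge1$, there is an algorithm with error less than $\epsilon$, with probability at least $0.9$, for every target of every unweighted graph without parallel edges. If the graph has at most $dn$ edges, then all but $\delta n$ targets are $q$-fast for
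\[ q=O\left((dB)^{3/2}\alpha^{-1/2}\log^6(n/\alpha)\right). \]
\end{thm}
\begin{proof}
Assume $n\ge2$ and let $D=\lceil\log_2n\rceil$. Number the out-edges of each node $u$ from zero in uniformly random order, and write the numbers with $D$ bits. Replace these edges by the binary prefix tree of their numbers, with root $u$ and with the out-neighbors as leaves. Give each tree edge a probability proportional to the number of leaves below it. The new graph has out-degrees at most two and at most $2Ddn$ nodes.

Define $\alpha'$ by $(1-\alpha')^D=1-\alpha$, so that $\alpha/D\le\alpha'\le\alpha$. One old move corresponds to exactly $D$ new moves. So between original nodes, PageRank in the new graph equals $(\alpha'/\alpha)\pi(u,v)$.

Apply Theorem \ref{thm:upper} with $\alpha'$, $\epsilon'=\epsilon\alpha'/\alpha$ and $\delta'=\delta/(100Dd)$, and rescale the answer. Here $B'\le100D^2dB$, and if $B'>1/\alpha'$ we use the priority queue algorithm instead. For each numbering there are at most $\delta n/50$ exceptional targets. So all but $\delta n$ targets are exceptional with probability at most $1/50$, and these targets are $q$-fast.

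It remains to simulate queries to the new graph, which we do by choosing the numbering lazily. When an in-list reveals an unnumbered edge $(u,z)$, give it a uniformly random unused number of $u$. When we need the edge of $u$ with an unused number, read unread entries of its out-list in random order until an unnumbered edge appears. This produces a uniform numbering. Each skipped entry is charged to the in-list query that numbered it, so the overhead is a constant factor.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABC} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. In \emph{WAW}, 2007.
\bibitem{ACL} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{AKP} A.~Andoni, R.~Krauthgamer, and Y.~Pogrow. On solving linear systems in sublinear time. arXiv:1809.02995, 2018.
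\bibitem{ABGS} A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and M.~Sudan. Markov chains with rewinding. arXiv:2602.16028, 2026.
\bibitem{BRR} S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In \emph{FOCS}, 2023.
\bibitem{BM} J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Annals of Probability}, 22, 1994.
\bibitem{BJTWY} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.
\bibitem{Inst} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan. Instance-optimality of single-pair personalized PageRank. arXiv:2611.12198, 2026.
\bibitem{CWY} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem{Kh} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4, 1959.
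\bibitem{LOS} C.~E. Lee, A.~Ozdaglar, and D.~Shah. Computing the stationary distribution locally. In \emph{NIPS}, 2013.
\bibitem{LBG} P.~Lofgren, S.~Banerjee, and A.~Goel. Personalized PageRank estimation and search: A bidirectional approach. In \emph{WSDM}, 2016.
\bibitem{LG} P.~Lofgren and A.~Goel. Personalized PageRank to a target node. arXiv:1304.4658, 2013.
\bibitem{RBS} H.~Wang, Z.~Wei, J.~Gan, S.~Wang, and Z.~Huang. Personalized PageRank to a target node, revisited. In \emph{KDD}, 2020.
\bibitem{WWWY} H.~Wang, Z.~Wei, J.-R. Wen, and M.~Yang. Revisiting local computation of PageRank: Simple and optimal. In \emph{STOC}, 2024.
\end{thebibliography}

\appendix
\section{Bounds Independent of the Teleport Probability}
Theorem \ref{thm:lower} requires $B$ to grow with $\log(1/\alpha)$. Some such condition is necessary: for fixed $\epsilon$ and $\delta$, the cost of a typical target stays bounded as $\alpha\to0$, although for small $\epsilon$ the mean diverges.

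\begin{thm}
We have $\sup_\alpha Q(\alpha,\epsilon,\delta)\le2^{O(B)}$. If $\epsilon$ is below an absolute constant and $\delta\le1/2$, then also $\sup_\alpha Q(\alpha,\epsilon,\delta)\ge2^{\Omega(B^{1/3})}$.
\end{thm}
\begin{proof}
For the lower bound, choose $\alpha$ with $C\lambda^3=B$. For small enough $\epsilon$, assumption \eqref{eq:range} holds, because $\log_2(1/\epsilon)\le\log_2B\le1/(4\alpha)$. Theorem \ref{thm:lower} gives $Q=\Omega(\lambda^{-6}2^{\lambda/2})$.

For the upper bound, let $\alpha_0=\epsilon4^{-R-1}$. If $\alpha\ge\alpha_0$, then \eqref{eq:markov} suffices. Otherwise let $\pi_0$ denote PageRank with teleport probability $\alpha_0$, and estimate $\pi_0(v,v)$ from below to within $\epsilon/2$ by the priority queue algorithm. This takes $2^{O(B)}$ queries for all but $\delta n/10$ targets.

If $N$ is the return time to $v$ of a walk that never halts, then
\[ \frac1{\pi(v,v)}=\E\sum_{t<N}(1-\alpha)^t=\frac{\Pr[\text{a walk from }v\text{ halts before returning}]}{\alpha}. \]
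In particular $\pi(u,v)\le\pi(v,v)\le\pi_0(v,v)$ for all $u$. If the estimate is at most $\epsilon/2$, we may therefore return zero. Otherwise $\pi_0(v,v)>\epsilon/2$, and we run Algorithm \ref{alg} with $L=0$. Lemmas \ref{lem:sound}, \ref{lem:accurate} and \ref{lem:own} still apply, so only the cost of this case remains.

Let $H$ be the set of nodes from which an $\alpha_0$-walk visits $v$ with probability at least $1/2$. Each $z\in H$ has $\pi_0(z,v)\ge\epsilon/4$, and a given $z$ satisfies this for at most $4/\epsilon$ targets. So after discarding $0.004\,\delta n$ targets, we have $|H|\le R$.

We claim that $v$ then reaches only nodes of $H$. Otherwise, the $\alpha_0$-walk from $v$ follows a shortest path out of $H$ with probability at least $4^{-R}$, and then fails to return with probability at least $1/2$. This gives $\pi_0(v,v)\le2\alpha_04^R=\epsilon/2$, a contradiction.

Discard also the targets excluded in \eqref{eq:small}. Fewer than $\delta n$ have been discarded in all, and for the rest an accurate run of Algorithm \ref{alg} never falls back on the priority queue algorithm. Every tested node $w$ has a path of at most $R$ edges to $v$. A round that follows this path visits at most $2R$ nodes, so
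\[ \kappa(w)\ge4^{-R}(1-1/R)^{2R}\ge4^{-R-2}. \]
With $L=0$, the rounds simulated in a trial do not depend on $S$, and each costs $O(R)$ queries in expectation. The at most $Rk$ trials therefore cost $O(R^2k4^R)=2^{O(B)}$ queries in expectation. Markov's inequality completes the proof.
\end{proof}

We leave open the correct power of $B$ in the exponent.

\end{document}
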